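\documentclass[a4paper,10pt,fleqn]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\avg}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\fR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}

\title{An explicit standard form for the pacer cell map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The daily rhythm of a mammal is kept by pacer cells that respond to a periodic stimulus, the Zeitgeber. Beersma, Broer, Efstathiou, Gargar and Hoveijn described one such cell by a circle map. They proved that this map has a standard form: a rotation plus the strength of the stimulus times a smooth periodic function with zero average. Their proof obtains that function from the division property of smooth functions. We show that it can be read off from the equation that defines the map, so that no division is needed. We assume, as they do, that the Zeitgeber is smooth and that the phase advance is small enough for this equation to be non-singular. The proof gives formulas for all terms, and for a $C^k$ Zeitgeber, $k \geq 1$, it loses no derivative.
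\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection*{Setting of the problem}
Many organisms alternate between activity and rest with a period of roughly one day, and adjust this rhythm to the cycle of light and dark. A classical way to model such locking is to let a variable grow until it meets a periodically modulated threshold, and then to reset it, see Glass and Mackey \cite{gm}. Successive reset times are related by a circle map. For a more recent account of threshold systems see \cite{dgs}.

Beersma, Broer, Efstathiou, Gargar and Hoveijn \cite{bbegh} study a model of this kind for a single pacer cell of the circadian clock. Their theorem \cite[theorem 4]{bbegh} puts the lift of the circle map in the \emph{standard form}
\begin{equation*}
F(t) = t + \omega + \sigma R(t).
\end{equation*}
Here $\sigma$ is the strength of the stimulus, $R$ is periodic with zero average, and $\omega$ reduces to the intrinsic period of the cell at $\sigma = 0$. The point of the theorem is that $\omega$ and $R$ are smooth in all parameters, also at $\sigma=0$, where the Arnol'd tongues have their tips. The only earlier proof we know is the one in \cite{bbegh}. It subtracts the average from $F(t)-t$, checks that the remainder vanishes at $\sigma=0$, and then appeals to the division property of smooth functions (Hadamard's lemma).

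\subsection*{Main questions}
That argument treats $F$ as an arbitrary smooth perturbation of a rotation, and so it does not say what $R$ is. This suggests two questions.
\begin{enumerate}\itemsep 0pt
\item Can the standard form be obtained without dividing by $\sigma$?
\item What are $\omega$ and $R$ in terms of the model?
\end{enumerate}

\subsection*{Summary of results}
One observation answers both. The length of a cycle is the intrinsic period, plus a delay, minus an advance, and the delay and the advance each carry the factor $\sigma$ from the outset. Hence $R$ is delay minus advance per unit of strength, with the average removed. This is theorem \ref{the:standard}. It holds for every periodic $C^k$ Zeitgeber $Z$, $1 \leq k \leq \infty$, provided that the advance parameter $\eta$ satisfies $1+\eta Z'>0$. The case $k=\infty$ is the theorem of \cite{bbegh}.

As an application we locate the tongues when the map is a diffeomorphism, see proposition \ref{pro:tongues}. This application plays no part in the proof of the theorem.

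Leaving the unknown on both sides of an equation is an old device, familiar from Kepler's equation and Lagrange inversion. Derks, Glendinning and Skeldon write the map of a related threshold system in this way \cite[equation (4)]{dgs}. Moreover \cite{bbegh} contains the defining equation itself and, in the proof of proposition 5, a version of our identity \eqref{eq:key} with an error $\cO(\sigma^2)$. What we add is that the exact identity already proves the theorem.

\section{Biological model}\label{sec:biomod}
We recall the model of \cite{bbegh}. A cell has a phase that grows at unit speed. Left alone, the cell is active while the phase runs from $0$ to $\alpha$, rests while it runs from $\alpha$ to the \emph{intrinsic period} $\tau$, and then starts again from $0$. The Zeitgeber $Z$ intervenes twice per cycle. When the phase first reaches $\alpha$ it is set back by $\eps Z$, the \emph{delay}. The cycle ends when the phase reaches $\tau-\eta Z$, and $\eta Z$ is the \emph{advance}. In both cases $Z$ is evaluated at the time of the event. Consecutive onsets of activity therefore satisfy
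\begin{equation}\label{eq:onsets}
t_{n+1} + \eta Z(t_{n+1}) = t_n + \tau + \eps Z(t_n+\alpha).
\end{equation}

\section{Mathematical model}\label{sec:matmod}
We take the period of the Zeitgeber as the unit of time and write $\avg{g}=\int_0^1 g(t)\,dt$.

\begin{definition}[Zeitgeber and parameters]\label{def:setting}
Let $Z:\fR\to\fR$ be 1-periodic and of class $C^k$, where $1\leq k\leq\infty$, and put $U_{\eta}(t)=t+\eta Z(t)$. The parameters are $\nu=(\sigma,\beta,\alpha,\tau)$, with $\eps=\sigma\cos\beta$ and $\eta=\sigma\sin\beta$. They range over
\begin{equation*}
\cP=\{\nu\in\fR^4 \;|\; U_{\eta}'(t)>0 \text{ for all } t\}.
\end{equation*}
\end{definition}

The set $\cP$ contains the hyperplane $\sigma=0$, and it is open because $Z'$ is continuous and periodic. For $\nu\in\cP$, equation \eqref{eq:onsets} reads $t_{n+1}=F_{\nu}(t_n)$ with
\begin{equation}\label{eq:lift}
F_{\nu}(t)=U_{\eta}^{-1}\big(t+\tau+\eps Z(t+\alpha)\big).
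\end{equation}
The argument of $U_{\eta}^{-1}$ equals $U_{\eps}(t+\alpha)-\alpha+\tau$, so this is the map called $F_{\mu(\nu)}$ in \cite{bbegh}. There is no condition on $\eps$, and $F_{\nu}$ need not be invertible. The biological interpretation imposes further inequalities, such as $0\leq Z\leq 1$ and $0<\alpha<\tau$, but we shall not need them.

\section{Analysis of the mathematical model}\label{sec:analysis}

\subsection{The standard form}
Delay minus advance, per unit of strength, in the cycle that starts at time $t$ is
\begin{equation}\label{eq:G}
G_{\nu}(t)=\cos\beta\; Z(t+\alpha)-\sin\beta\; Z(F_{\nu}(t)).
\end{equation}
The standard form consists of the average and the oscillating part of this function. All proofs are in the appendix.

\begin{theorem}[Explicit standard form]\label{the:standard}
Let $Z$, $k$ and $\cP$ be as in definition \ref{def:setting}. For $\nu\in\cP$ put
\begin{equation*}
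\omega(\nu)=\tau+\sigma\avg{G_{\nu}},\qquad \lambda(\nu)=\sigma,\qquad R_{\nu}=G_{\nu}-\avg{G_{\nu}}.
\end{equation*}
Then
\begin{equation*}
F_{\nu}(t)=t+\omega(\nu)+\lambda(\nu)R_{\nu}(t).
\end{equation*}
The functions $\omega$ and $\lambda$ are $C^k$ on $\cP$, and $\omega|_{\sigma=0}=\tau$. The function $R_{\nu}(t)$ is $C^k$ jointly in $(t,\nu)\in\fR\times\cP$, and it is 1-periodic in $t$ with zero average.
\end{theorem}

\begin{remark}
The hypotheses are those of \cite{bbegh}. There $\eta$ is required to be small enough for $U_{\eta}^{-1}$ to exist, which remark 1 of that paper spells out as positivity of the derivative, and the proof takes place among $C^{\infty}$ functions. Neither hypothesis can be weakened. For $\beta=0$ we have $F_{\nu}(t)=t+\tau+\sigma Z(t+\alpha)$, so a $C^k$ standard form requires a $C^k$ Zeitgeber. Next suppose only that $U_{\eta}$ is bijective. If the standard form is differentiable in $\tau$, then so is $F_{\nu}$, and \eqref{eq:lift} gives $U_{\eta}'(F_{\nu}(t))\,\partial_{\tau}F_{\nu}(t)=1$. Since $F_{\nu}$ is onto, $U_{\eta}'$ has no zero, and since $\avg{U_{\eta}'}=1$ it is positive.
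\end{remark}

\begin{remark}
The functions in theorem \ref{the:standard} are the ones whose existence is shown in \cite{bbegh}. Indeed, averaging any standard form determines $\omega$. This determines $R_{\nu}$ for $\sigma\neq0$, and by continuity for $\sigma=0$. At $\sigma=0$ we have $F_{\nu}(t)=t+\tau$, so there
\begin{equation*}
R_{\nu}(t)=\cos\beta\,\big(Z(t+\alpha)-\avg{Z}\big)-\sin\beta\,\big(Z(t+\tau)-\avg{Z}\big).
\end{equation*}
\end{remark}

\subsection{Tongues and hairs}
In \cite{bbegh} the standard form is used to infer that the $(\tau,\sigma)$-plane is organized in \emph{tongues} and \emph{hairs}, the sets where the rotation number has a given rational or irrational value. The next proposition makes this precise. Its proof uses the usual method of summing along an orbit; compare \cite{ban}, where finer results are obtained for a perturbation of fixed shape. We put
\begin{equation*}
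H(t)=\cos\beta\;Z(t+\alpha)-\sin\beta\;Z(t).
\end{equation*}

\begin{proposition}[Location of tongues and hairs]\label{pro:tongues}
Let $Z$ be as in definition \ref{def:setting} and fix $\alpha$ and $\beta$. Consider those $\sigma\geq0$ for which $U_{\eps}'>0$ and $U_{\eta}'>0$. For each $r\in\fR$, the values $\tau\in\fR$ for which $F_{\nu}$ has rotation number $r$ form an interval $[\tau_-,\tau_+]$. Its endpoints are continuous in $\sigma$ and satisfy
\begin{equation}\label{eq:wedge}
r-\sigma\max H\;\leq\;\tau_-\;\leq\;\tau_+\;\leq\; r-\sigma\min H.
\end{equation}
If $r$ is irrational, then $\tau_-=\tau_+$. If $r=1$, the two outer inequalities are equalities.
\end{proposition}

So in this range of $\sigma$ the \emph{main tongue}, $r=1$, has straight boundaries, as is implicit in \cite[equation (9)]{bbegh}, and no tongue is wider. A tongue may have zero width, for instance when $Z$ is constant.

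\begin{remark}
The boundaries of the main tongue are expressed in \cite[proposition 5]{bbegh}, up to $\cO(\sigma^2)$, by the average and the first harmonic of $Z$. For a sinusoidal Zeitgeber that formula agrees with \eqref{eq:wedge}. In general, however, higher harmonics contribute at first order. Take $\beta=0$ and $Z(t)=\frac{3}{10}(2+\sin2\pi t+\cos4\pi t)$. With $s=\sin 2\pi t$ we have $H=\frac{3}{10}(3+s-2s^2)$ up to a shift of $t$, so the main tongue is $1-\frac{15}{16}\sigma\leq\tau\leq1$. The formula just quoted gives the boundaries $1-\frac{9}{10}\sigma$ and $1-\frac{3}{10}\sigma$.
\end{remark}

\section{Discussion and conclusion}\label{sec:dc}

\subsection*{Comparison of the proofs}
Both proofs use that $F_{\nu}$ is a smooth lift, and both subtract an average. The first fact is proposition 2 of \cite{bbegh}, and we prove it afresh. It cannot be avoided, since the theorem implies it.

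The earlier proof, which is itself short, needs three more steps. The oscillating part of $F_{\nu}(t)-t$ must be shown to vanish at $\sigma=0$. The division property must then provide a quotient that is smooth in all variables. Finally that quotient must inherit periodicity and zero average, also at $\sigma=0$. Here these steps are replaced by moving one term of \eqref{eq:onsets} to the other side, and the value $\sigma=0$ needs no separate treatment.

\subsection*{Regularity}
Dividing a $C^k$ function that vanishes at $\sigma=0$ by $\sigma$ gives in general only a $C^{k-1}$ function. Formula \eqref{eq:G} contains no derivative of $Z$, and shows that this loss does not occur for the pacer cell map. On $\cP$ the standard form is exactly as smooth as the Zeitgeber.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of theorem \ref{the:standard}]
Since $U_{\eta}'>0$ and $U_{\eta}(t+1)=U_{\eta}(t)+1$, the map $U_{\eta}$ is a bijection of $\fR$ with $U_{\eta}^{-1}(t+1)=U_{\eta}^{-1}(t)+1$. By the inverse function theorem, applied to $(t,\eta)\mapsto(U_{\eta}(t),\eta)$, the inverse is $C^k$ in $(t,\eta)$. Thus $F_{\nu}(t)$ is $C^k$ in $(t,\nu)$ and $F_{\nu}(t+1)=F_{\nu}(t)+1$. Consequently $G_{\nu}(t)$ is $C^k$ in $(t,\nu)$ and 1-periodic in $t$, and its integral $\avg{G_{\nu}}$ over $[0,1]$ is $C^k$ in $\nu$.

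Now apply $U_{\eta}$ to both sides of \eqref{eq:lift} and move $\eta Z(F_{\nu}(t))$ to the right:
\begin{equation}\label{eq:key}
F_{\nu}(t)=t+\tau+\eps Z(t+\alpha)-\eta Z(F_{\nu}(t))=t+\tau+\sigma G_{\nu}(t).
\end{equation}
Substituting $G_{\nu}=\avg{G_{\nu}}+R_{\nu}$ gives the standard form. The equalities $\avg{R_{\nu}}=0$ and $\omega|_{\sigma=0}=\tau$ hold by definition.
\end{proof}

\begin{proof}[Proof of proposition \ref{pro:tongues}]
We use the following classical facts on lifts $F$ of orientation preserving circle homeomorphisms, see \cite[section 11.1]{kh}. The rotation number $\rho(F)=\lim_{n\to\infty}(F^n(t)-t)/n$ exists, is independent of $t$, and is continuous in $F$ for the uniform norm. It equals $p/q$ if and only if $F^q(t)=t+p$ for some $t$. If $F<\tilde F$ everywhere, then $\rho(F)\leq\rho(\tilde F)$, and equality is possible only at a rational value.

By assumption $F_{\nu}$ is such a lift, and by \eqref{eq:lift} it increases strictly with $\tau$. Summing \eqref{eq:key} along an orbit $t_j=F_{\nu}^j(t_0)$ gives
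\begin{equation*}
t_n-t_0=n\tau+\sigma\sum_{j=0}^{n-1}H(t_j)+\eta\big(Z(t_0)-Z(t_n)\big),
\end{equation*}
whence $\tau+\sigma\min H\leq\rho(F_{\nu})\leq\tau+\sigma\max H$. So $\tau\mapsto\rho(F_{\nu})$ is continuous, non-decreasing and onto $\fR$. Its level sets are therefore non-empty compact intervals. They satisfy \eqref{eq:wedge}, and they are points for irrational $r$. By \eqref{eq:lift} the equation $F_{\nu}(t)=t+1$ is equivalent to $\tau=1-\sigma H(t)$, which settles the case $r=1$.

It remains to prove continuity in $\sigma$. For $r=p/q$ let $m$ and $M$ be the minimum and the maximum over $t$ of $F_{\nu}^q(t)-t-p$. Both increase strictly with $\tau$, and $[\tau_-,\tau_+]$ is the set where $m\leq0\leq M$. Hence $M$ changes sign at $\tau_-$ and $m$ changes sign at $\tau_+$. For irrational $r$ the function $\rho(F_{\nu})-r$ changes sign at $\tau_-=\tau_+$. In each case we have a continuous function of $(\sigma,\tau)$ that is strictly negative to the left of the endpoint and strictly positive to the right. For every $\delta>0$ its signs at distance $\delta$ on either side persist under small changes of $\sigma$, so the endpoint moves by at most $\delta$.
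\end{proof}

\end{document}
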